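# A short proof of the manifold and PCA properties of Auto-Associative Composite models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Auto-Associative Composite (AAC) models studied by Girard as a nonlinear extension of Principal Component Analysis (PCA). His first theorem says that they approximate data by manifolds, with an error which decreases and vanishes in full dimension. His second says that additivity singles out PCA. We derive both from one elementary lemma. The residual map commutes with translations orthogonal to the axes, so its zero set is an explicit graph. The characterization of PCA follows by evaluating the last equation of the model on each axis. No gradient is computed, no implicit function theorem is used, and no product of operators is expanded.

## 1 Problem statement

Let $x^1,\ldots,x^N$ be centered observations in $\mathbb{R}^n$. This section recalls the linear model and reviews the available arguments for its composite extension. Section 2 proves Theorems 1 and 2 of Girard [1] directly from the definitions. Section 3 gives examples and compares the proofs.

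### 1.1 Principal Component Analysis

Given orthonormal axes $a^1,\ldots,a^n$, the PCA model consists of the equations

$$x-\sum_{k=1}^d\langle x,a^k\rangle a^k=0,\qquad d=1,\ldots,n. \tag{1}$$

As in Theorem 2 of [1], the name refers to the form of these equations. The choice of the axes is a separate matter. Maximizing the projected variance gives the usual principal axes, and the results below hold for any choice.

### 1.2 Some earlier arguments

In [1], the manifold property is obtained by an induction on the gradients of the defining equations, a proof of their linear independence, and the regular value theorem. The characterization of PCA, which goes back to Girard, Chalmond and Dinten [2], takes four further lemmas based on expansions of composed operators. Girard and Iovleff [3] recall both results without giving new proofs. Our description of [2] relies on [1] and [3].

Two later works are close to ours. Iovleff [4, Proposition 2.3] observes that a model $x=R(Px)$ has the form of a graph when $P$ is a linear projection and $PR=Id$. There, the map $R$ is part of the definition, whereas for a composite model it has to be found. Laparra et al. [5] study a sequential construction with polynomial regressions. They show that the successive steps form an invertible transformation, and they bound the error by comparison with the linear fit.

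We reuse two ideas of [1], with proofs: residuals are orthogonal to the axes already used, and a least squares error is bounded by that of a trivial competitor. The simplification comes from the translation identity (4) and from the evaluation argument of paragraph 2.3.

## 2 Auto-Associative Composite models

The first paragraph fixes the definitions, the second treats approximation, and the third treats additivity.

### 2.1 Notations and Assumptions

Superscripts are indices, and juxtaposition of maps denotes composition. We write $P^k$ and $S^k$ for the maps called $P^{a^k}$ and $S^{\alpha^k}$ in [1].

**Definition 2.1** *Consider axes $a^1,\ldots,a^n\in\mathbb{R}^n$, the projections $P^k x=\langle a^k,x\rangle$, and $C^1$ restoration functions $S^1,\ldots,S^n:\mathbb{R}\to\mathbb{R}^n$ such that*

**(A0)** $S^k(0)=0$,

**(A1)** $P^kS^k=Id_{\mathbb{R}}$,

**(A2)** $\langle a^i,a^k\rangle=\delta_{ik}$,

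**(A3)** $P^iS^k=0$ *for* $i<k$.

*Set*

$$T^k=Id-S^kP^k,\qquad G^0=Id,\qquad G^d=T^d\circ\cdots\circ T^1 .$$

*The AAC model is the family of equations $G^d(x)=0$, $d=1,\ldots,n$. Its $d$-th member is the $d$-th iterated model.*

**Definition 2.2** *The residuals are $r^j(d)=G^d(x^j)$, and the total error is $R_d=\sum_{j=1}^N\|r^j(d)\|^2$. The model is fitted by least squares if each $S^d$ minimizes*

$$S\longmapsto\sum_{j=1}^N\left\|r^j(d-1)-SP^d\,r^j(d-1)\right\|^2 \tag{2}$$

*over a class containing the zero function or the linear function $t\mapsto ta^d$.*

The requirement on the class is implicit in [1], where the minimum is compared with the value at the zero function. That function does not satisfy (A1), so we also allow the linear one, which does. The cubic spline spaces of [1] contain both. Paragraph 3.1 shows that the requirement cannot simply be dropped.

**Definition 2.3** *An AAC model is additive if*

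$$G^d=Id-\sum_{k=1}^dS^kP^k\qquad\text{for } d=1,\ldots,n.$$

This is the meaning used in [1], see Definition 2.5 and the proof of Lemma 2.7 there.

Finally, let $V_d$ be the span of $a^1,\ldots,a^d$, and let $W_d=V_d^\perp$. Thus $W_0=\mathbb{R}^n$ and, by (A2), $W_n=\{0\}$.

### 2.2 Approximation properties

**Lemma 2.1** *For all $x\in\mathbb{R}^n$ and $w\in W_d$,*

$$G^d(x)\in W_d, \tag{3}$$

$$G^d(x+w)=G^d(x)+w. \tag{4}$$

**Proof of Lemma 2.1:** Let $k\le d$. The map $P^iT^k=P^i-P^iS^kP^k$ equals $P^i$ for $i<k$ by (A3), and $0$ for $i=k$ by (A1). Hence $T^k$ sends $W_{k-1}$ into $W_k$. Moreover $P^kw=0$, so $T^k(y+w)=T^k(y)+w$ for every $y$. Composing over $k=1,\ldots,d$ gives (3) and (4). □

**Theorem 1** *For every AAC model:*

1. *The set $\{x: G^d(x)=0\}$ is a $C^1$ submanifold of $\mathbb{R}^n$ of dimension $d$. More precisely, it is the graph of the map $-G^d:V_d\to W_d$.*
2. *If the model is fitted by least squares, then $R_0\ge R_1\ge\cdots\ge R_n$.*
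3. *The $n$-th iterated model is exact: $G^n=0$ on $\mathbb{R}^n$, and so $R_n=0$.*

**Proof of Theorem 1**

1. Write $x=v+w$ with $v\in V_d$ and $w\in W_d$. By (4), $G^d(x)=G^d(v)+w$, so
$$G^d(x)=0\iff w=-G^d(v).$$
The map $-G^d$ takes its values in $W_d$ by (3), and it is $C^1$ as a composition of $C^1$ maps. The zero set is therefore the graph of a $C^1$ map on the $d$-dimensional space $V_d$.

2. The minimum of (2) is $R_d$. For $S=0$, the map $Id-SP^d$ is the identity, and for $S(t)=ta^d$ it is an orthogonal projection. Neither increases norms, so $R_d\le R_{d-1}$.

3. By (3), $G^n$ takes its values in $W_n=\{0\}$. □

The first two arguments involve only the first $d$ axes and restoration functions, so they also apply when the construction is stopped at step $d$. The graph description gives more than the statement in [1]: the manifold is diffeomorphic to $\mathbb{R}^d$, with the global parametrization $v\in V_d\mapsto v-G^d(v)$.

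### 2.3 Comparison of PCA and AAC models

**Theorem 2** *The PCA model (1) is an additive AAC model. Conversely, every additive AAC model has $S^k(t)=ta^k$ for all $k$, and is the PCA model (1).*

**Proof of Theorem 2:** The functions $S^k(t)=ta^k$ satisfy (A0), (A1) and (A3). With this choice, $T^k$ sets the $k$-th coordinate in the basis $(a^i)$ to zero and leaves the others unchanged. So $G^d$ is the left-hand side of (1), and the model is additive.

Conversely, suppose the model is additive. Since $G^n=0$,

$$x=\sum_{i=1}^nS^i(\langle a^i,x\rangle)\qquad\text{for all }x\in\mathbb{R}^n.$$

Take $x=ta^k$. By (A2) and (A0), the terms with $i\neq k$ vanish, and there remains $ta^k=S^k(t)$. □

Only the additivity of the last equation has been used. For a model stopped at step $d$, the same evaluation recovers the criterion of [2], as stated in [3].

**Lemma 2.2** *For a fixed $d$, the identity $G^d=Id-\sum_{k=1}^dS^kP^k$ holds if and only if $P^iS^k=\delta_{ik}\,Id_{\mathbb{R}}$ for all $i,k\le d$.*

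In other words, the restoration functions must agree with those of PCA after orthogonal projection on $V_d$. This complement is not needed for the two theorems, and it is proved in the appendix.

## 3 Illustration

### 3.1 Three simple examples

In each example the axes form the canonical basis.

*A composite surface.* In $\mathbb{R}^3$, take $S^1(t)=(t,t,0)$, $S^2(t)=(0,t,t^2)$ and $S^3(t)=(0,0,t)$. Then

$$G^1(x)=(0,\;x_2-x_1,\;x_3),\qquad G^2(x)=\left(0,\;0,\;x_3-(x_2-x_1)^2\right). \tag{5}$$

The second iterated model is the graph $x_3=(x_2-x_1)^2$.

*Additivity at one step only.* In $\mathbb{R}^2$, take $S^1(t)=(t,t^2)$ and $S^2(t)=(0,t)$. The first equation has the additive form and defines a parabola. Thus, for $d<n$, the conclusion of Lemma 2.2 cannot be strengthened to linearity.

*The class of restoration functions.* In $\mathbb{R}^2$, take the two observations $\pm(1,0)$, and let the class at the first step consist of $t\mapsto(t,2t)$ alone. Then $R_0=2$ and $R_1=8$. Assumptions (A0)–(A3) and minimization over an arbitrary class are therefore not enough to make the error decrease.

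### 3.2 Discussion

The proofs in [1] rest on seven lemmas, which compare with the present argument as follows.

- Lemmas 2.1 and 2.2 of [1] correspond to (3). Items 2 and 3 of Theorem 1 keep their original reasoning, in a shorter form.
- Lemma 2.3 of [1], the independence of the gradients and the regular value theorem are all replaced by (4). The implicit equation is solved by a subtraction. One could also obtain the manifold by inverting the successive steps, as is done for the transformation of [5], but (4) makes that construction unnecessary.
- Lemmas 2.4–2.7 of [1] are replaced by the coordinate description of the linear steps and the substitution $x=ta^k$.

The last replacement also removes a gap. The proof of Lemma 2.7 in [1] distributes $S^iP^i$ over a sum, which is not valid for a general nonlinear $S^i$. For two factors, the rule used there would give

$$G^2=Id-S^1P^1-S^2P^2+S^2P^2S^1P^1 .$$

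In the first example, the third coordinate of the right-hand side is $x_3-x_2^2+x_1^2$, which differs from (5). The statement of that lemma, namely $P^iS^k=0$ for $k<i$ in an additive model, is nevertheless true, since it follows from Theorem 2.

## 4 Conclusion

Both theorems of [1] follow from two properties of the residual map: it takes its values in the orthogonal complement of the axes, and it commutes with translations in that complement. Together they exhibit each iterated model as a graph. The first alone gives exactness in full dimension, and exactness forces an additive model to be linear.

## Appendix: Proof of Lemma 2.2

Suppose that $G^d=Id-\sum_{k=1}^dS^kP^k$, and let $i,k\le d$. By (A0) and (A2), $G^d(ta^k)=ta^k-S^k(t)$. This vector lies in $W_d$ by (3), so applying $P^i$ gives $P^iS^k(t)=\delta_{ik}\,t$.

Conversely, suppose that these relations hold. For $k<i\le d$, we have $P^iT^k=P^i-P^iS^kP^k=P^i$, and hence $P^iG^{i-1}=P^i$. Therefore

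$$G^i=G^{i-1}-S^iP^iG^{i-1}=G^{i-1}-S^iP^i .$$

Summing over $i=1,\ldots,d$ gives $G^d=Id-\sum_{i=1}^dS^iP^i$. □
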